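# Local norms forbid acceleration: the $\mathcal O(k^{-2})$ rate of the damped Newton method is near-optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Affine-Invariant Cubic Newton method (AICN) is a damped Newton method with global rate $\mathcal O(LD^3/k^2)$. Here $L$ is a smoothness constant and $D$ is the radius of the initial level set, both measured in local Hessian norms. In a fixed norm, the analogous rate can be accelerated to $k^{-7/2}$. We prove that in local norms it cannot. Under the cubic upper bound on which AICN is built, every algorithm has worst-case error $\Omega\big(LD^3/(k^2\log^{3/2}k)\big)$, even if it is randomized, sees derivatives of all orders and performs exact line searches. Under the stronger assumption of semi-strong self-concordance, the same construction gives the exponent $5/2$, which excludes even the classical accelerated rate $k^{-3}$.

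## 1 Introduction

Newton's method does not depend on the choice of coordinates, but most of its global theory does. That theory fixes a Euclidean norm in which the Hessian is Lipschitz. Cubic regularization then converges as $k^{-2}$ [15], momentum gives $k^{-3}$ [13], and the best possible exponent is $7/2$ [10, 1].

### 1.1 Cubic regularization in local norms

Hanzely et al. [9] and Hanzely [7, Chapter 5] dispense with the fixed norm. They regularize the second-order Taylor polynomial $T_f(y;x)$ in the local norm $\|h\|_x=\langle\nabla^2f(x)h,h\rangle^{1/2}$:

$$x^{k+1}=\arg\min_y\Big\{T_f(y;x^k)+\tfrac L6\|y-x^k\|_{x^k}^3\Big\}.\tag{1}$$

This method, AICN, is a Newton step with an explicit stepsize. Its rate is $\mathcal O(LD^3/k^2)$.

### 1.2 Can AICN be accelerated?

The analogy with cubic regularization suggests that AICN should have an accelerated version. Hanzely, Abdukhakimov and Takáč [8] point out the distance between $k^{-2}$ and $k^{-7/2}$, and ask whether $k^{-2}$ is optimal for Newton stepsizes. They reach rates up to $k^{-3}$ under additional assumptions, including one on the third derivative. We keep the original assumptions and allow arbitrary algorithms.

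### 1.3 Related work

The closest lower bounds are those of Arjevani, Shamir and Shiff [1] and, for randomized algorithms, Garg et al. [5]. They concern a fixed norm, where acceleration is possible. Recent bounds for inexact Hessians [3] weaken the oracle but also keep the norm fixed. For first-order methods, acceleration is known to fail under relative smoothness [4] and in $\ell_\infty$ geometry [6].

Our construction starts from the maximum of shifted linear forms of Nemirovski and Yudin [12], smoothed locally as in [6, 5] and hidden in random directions as in [11, 5]. Masking the function far from the origin is also a known device; see [2]. The new ingredients are a curvature profile that travels with the maximum, and nested random subspaces that keep this profile from revealing the hidden directions.

## 2 Contributions

- **Near-optimality of AICN.** Under Hessian smoothness in local norms, the weaker of the two assumptions used for AICN in [7], no algorithm improves its rate by more than a factor of order $\log^{3/2}k$ (Theorem 1).
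- **No $k^{-3}$ rate under semi-strong self-concordance.** On this smaller class the exponent is at most $5/2$ (Theorem 2).
- **No restriction on the algorithm.** We assume no span condition, invariance, monotonicity or determinism.
- **The same radius as in the upper bound.** We bound $\|x-x^*\|_x$ on the entire level set, and not only at the starting point.

**Table 1.** Global rates for convex functions, with logarithms omitted.

| Smoothness | Norm | Upper bound | Lower bound |
|---|---|---|---|
| Lipschitz Hessian | fixed | $k^{-7/2}$ [10] | $k^{-7/2}$ [1, 5] |
| Semi-strong self-concordance | local | $k^{-2}$ [7, 9] | $k^{-5/2}$ (**Theorem 2**) |
| Cubic upper bound | local | $k^{-2}$ [7, 9] | $k^{-2}$ (**Theorem 1**) |

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and induced norms, and $\|\cdot\|_x^*$ for the dual of $\|\cdot\|_x$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. In particular, $C$ depends neither on $k$ nor on the dimension.

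## 3 Lower complexity bounds

### 3.1 Assumptions

Throughout, $f\in C^3(\mathbb R^d)$ has a positive definite Hessian and a minimizer $x^*$, with $f^*=f(x^*)$. The next three conditions come from [7].

**Assumption 1** (Hessian smoothness in local norms). For all $x,y$,
$$f(y)\le T_f(y;x)+\tfrac L6\|y-x\|_x^3.$$

**Assumption 2** (Bounded level set). $\|x-x^*\|_x\le D$ whenever $f(x)\le f(x^0)$.

**Definition 1.** The function $f$ is *semi-strongly self-concordant* if, for all $x,y$ and $r=\|y-x\|_x$,
$$(1-L_{\rm semi}r)\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1+L_{\rm semi}r)\nabla^2f(x).$$

Integrating twice shows that Definition 1 implies Assumption 1 with $L=L_{\rm semi}$. Assumption 1 alone already gives local-norm versions of the Taylor estimates used by accelerated methods.

**Lemma 1.** Under Assumption 1, for $r=\|y-x\|_x$ we have $\nabla^2f(y)\succeq(1-Lr)\nabla^2f(x)$ and
$$|f(y)-T_f(y;x)|\le\tfrac L6r^3,\qquad\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|_x^*\le5Lr^2.$$

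With Lemma 1, the argument of [7, 9] yields the benchmark.

**Proposition 1.** Under Assumptions 1 and 2, the iterates (1) satisfy $f(x^k)-f^*\le9LD^3/(k+2)^2$ for all $k\ge1$.

### 3.2 The oracle

Fix an integer $Q\ge1$. In one *call*, the algorithm names a linear subspace of dimension at most $Q$. It receives the value and all derivatives of $f$ at every point of that subspace. Thus $Q=1$ covers the usual oracle of any order, and $Q=2$ covers exact line search.

An algorithm is any measurable, possibly randomized, rule that makes $k$ adaptive calls and returns a point $x^k$. It may know $L$ and $D$. We take $x^0=0$.

### 3.3 Main results

**Theorem 1.** There is a universal $c>0$ such that, for all $k,Q\ge1$ and $L>0$, there exist $d$ and $D>0$ with the following property. For every algorithm making $k$ calls, some strongly convex $f\in C^\infty(\mathbb R^d)$ satisfies Assumptions 1 and 2 and, with probability at least $1/2$,
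$$f(x^k)-f^*\ge\frac{c\,LD^3}{k^2\log^{3/2}(k+1)}.$$
One can take $d=(2kQ)^{\mathcal O(k)}$. For deterministic algorithms, $d=\mathcal O(Qk^2)$ suffices.

**Theorem 2.** The functions in Theorem 1 can be taken semi-strongly self-concordant with $L_{\rm semi}=C\sqrt k\,L$, for a universal $C$. Consequently, with the same probability,
$$f(x^k)-f^*\gtrsim\frac{L_{\rm semi}D^3}{k^{5/2}\log^{3/2}(k+1)}.$$

**Remark.** On our instances, $LD$ is of order $k^2$ up to a logarithm. Some coupling between $LD$ and $k$ is unavoidable, since for fixed $LD$ quadratic convergence eventually takes over.

## 4 The hard function

### 4.1 Insights into the construction

Put $N=k+3$. Consider $\beta\max_l(b_l-a_l)$, where the $a_l$ are hidden coordinates, the offsets $b_l\asymp N$ decrease in constant steps, and $\beta\asymp N$. We call its pieces *links*. Each call discovers one link, and the error remains of order $N^2$ until all links are found.

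Suppose a link lies at distance $g$ below the maximum, and the curvature in its direction is $\omega$. A move of length $2g$ raises the function by about $\beta g$ and has local length about $g\sqrt\omega$. Assumption 1 with $L\asymp\beta$ therefore requires only $\omega\gtrsim g^{-4/3}$.

A fixed norm must give curvature of order one to all $N$ links, because each of them is active somewhere. This leads to $D^2\asymp N^3$ and the exponent $7/2$. A local norm needs high curvature only near the current maximum. We realize such a profile by a convex function with $D^2\lesssim N^2\log N$, which leads to the exponent $2$.

Uneven curvature would normally expose the hidden directions as eigenvectors of the Hessian. We therefore place each one at the bottom of a chain of nested subspaces. The undiscovered part of the chain has exactly the same curvature as the hidden direction.

### 4.2 Building blocks

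We fix three smooth functions.

**A ramp.** Let $S:\mathbb R\to\mathbb R$ vanish on $(-\infty,-2]$. Let $S''$ be even, positive on $(-2,2)$, zero elsewhere, nondecreasing on $[-2,0]$, and of integral $4$. Then
$$S'(0)=2,\qquad S'(t)\le2S''(t)\quad\text{for }t\le0.\tag{2}$$

**A rounded cone.** Let $H:\mathbb R\to\mathbb R$ be even, with $H''\ge0$, $H''=1$ on $[-5,5]$, $H''=0$ outside $[-6,6]$, and $H(0)=\int_0^\infty tH''(t)\,dt$. For a scalar $s$ and a vector $v$ of any dimension, set
$$W(s,v)=\Lambda\,\sigma\,H(\|v\|/\sigma),\qquad\sigma=\sqrt{1+s^2},$$
where $\Lambda$ is a large universal constant.

**A correction.** Let $K(s,a)=\chi(s,a)S(s-a)$, where $\chi:\mathbb R^2\to[0,1]$ is smooth, equals $1$ on $[-3,3]^2$, and vanishes outside $[-4,4]^2$.

The curvature profile is
$$\omega(g)=\max\big\{(1+g)^{-4/3},\ N^{-1/3}(1+g)^{-2/3}\big\}\le1,\qquad g\ge0.$$
Its two terms serve the two theorems, through the inequalities
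$$(1+g)^{-2}\le\omega(g)^{3/2},\qquad(1+g)^{-1}\le\sqrt N\,\omega(g)^{3/2}.\tag{3}$$

We obtain this profile by superposing scales. For a function $\psi$, define
$$[\psi](e)=\sum_{n\in\{1,2,4,\dots\},\ n\le2N}n^2\,\omega(n)\,\psi(e/n).$$
Call a smooth function $\psi$ *conical* if $\|\nabla^j\psi(e)\|\lesssim(1+\|e\|)^{1-j}$ for $j=1,2,3$.

**Lemma 2.** For a suitable $\Lambda$, the following hold.

(i) Each $\psi\in\{[S],[W],[W-K]\}$ is convex and conical, and $|\psi(e)|\lesssim N+\|e\|$. For $\|e\|\le N$, the smallest eigenvalue of $\nabla^2\psi(e)$ is $\gtrsim\omega(\|e\|)$.

(ii) Every conical $\psi$ satisfies
$$|\psi(e+h)-T_\psi(e+h;e)|\lesssim\frac{\|h\|^3}{(1+\|e\|)^2},\qquad\|\nabla^2\psi(e+h)-\nabla^2\psi(e)\|\lesssim\frac{\|h\|}{1+\|e\|}.$$

(iii) We have $[S](s-a)+[W-K](s,a)\ge[W](s,a)\ge0$. The first inequality is an equality when $s\le0$ and $|a|\le1$.

(iv) For $\|v\|\le1$, we have $[W](s,v)=p_0(s)+p_1(s)\|v\|^2$, where $p_0,p_1$ do not depend on the dimension of $v$.

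### 4.3 Construction

Let $x=(x_1,\dots,x_N)\in(\mathbb R^m)^N$. For each block $l$, choose a unit vector $u_l$ and a *flag*
$$\mathbb R^m=V_{l,0}\supset V_{l,1}\supset\dots\supset V_{l,N}=\operatorname{span}(u_l).$$
Let $\Pi_{l,i}$ be the orthogonal projection onto $V_{l,i}$. The block splits orthogonally into a hidden coordinate and $N$ *layers*:
$$a_l=\langle u_l,x_l\rangle,\qquad v_{l,i}=(\Pi_{l,i-1}-\Pi_{l,i})x_l,\quad i=1,\dots,N.$$

Set $b_l=AN+4(N-l)$ for $1\le l\le N$, and $\beta=C_0N$. The universal constants $A$ and $C_0$ are fixed in Appendix A.3. We add a constant link by setting $a_0=b_0=0$.

For an auxiliary variable $z\in\mathbb R$, put $s_l=b_l-z$ and $t_l=s_l-a_l$. Define

$$G(z,x)=\sum_{l=0}^N[S](t_l)+\sum_{l=1}^N[W-K](s_l,a_l)+\frac1N\sum_{l,i=1}^N[W]\big(s_l,\sqrt N\,v_{l,i}\big),\tag{4}$$

$$F(z,x)=\beta z+\beta\sum_{l=0}^NS(t_l)+\frac{\|x\|^2}{2N}+G(z,x),\qquad f_0(x)=\min_zF(z,x).\tag{5}$$

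The term $\beta S(t_l)$ is link $l$. The minimizing $z$ acts as a smooth maximum of the numbers $b_l-a_l$.

### 4.4 Properties

The next four lemmas hold for every choice of flags. Local norms and $x^*$ refer to $f_0$.

**Lemma 3** (Minimizer and gap).

(i) The minimizer $z(x)$ in (5) is unique. At $(z(x),x)$, all $t_l<0$ and some $t_j>-2$. The function $f_0$ is smooth, and $\nabla^2f_0\succeq I/N$.

(ii) At $(z(x^*),x^*)$, all $t_l\in(-2,0)$ and all $v_{l,i}=0$.

(iii) If $|a_N|\le1$, then $f_0(x)-f_0(x^*)\ge\beta N$.

**Lemma 4** (Radius). If $f_0(x)\le f_0(0)$, then $\|x\|^2\lesssim N^3$ and $\|x-x^*\|_x^2\lesssim N^2\log N$.

**Lemma 5** (Smoothness). For all $x,h$ and $r=\|h\|_x$,
$$f_0(x+h)\le T_{f_0}(x+h;x)+CNr^3,\qquad\nabla^2f_0(x+h)\preceq(1+CN^{3/2}r)\nabla^2f_0(x).\tag{6}$$

Let $\mathcal I_\tau$ denote the following data: the vectors $u_l$ and complete flags of the blocks $l\le\tau$, and the subspaces $V_{l,0},\dots,V_{l,\tau}$ of the remaining blocks.

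**Lemma 6** (One link per call). For $1\le\tau\le N$, the data $\mathcal I_\tau$ determine $f_0$ on the open set
$$\Omega_\tau=\big\{x:\ \|\Pi_{l,\tau}x_l\|<N^{-1/2}\text{ for all }l\ge\tau\big\}.$$

Thus the error is of order $N^2$, while we may take $L\asymp N$, $L_{\rm semi}\asymp N^{3/2}$ and $D^3\asymp N^3\log^{3/2}N$. These are the ratios in Theorems 1 and 2.

## 5 Conclusion

With smoothness measured by a cubic upper bound in local norms, an explicit Newton stepsize is optimal among all algorithms, up to a logarithmic factor. We do not know whether that factor is necessary. Under semi-strong self-concordance our result is not tight: the optimal exponent lies in $[2,5/2]$, and its value remains open. Our theorems concern the radius in Assumption 2, and not the possibly larger local-norm diameter of the level set.

## Appendix A: Proofs

### A.1 Proof of Lemma 1 and Proposition 1

Apply Assumption 1 with $y=x\pm\varepsilon h$ and let $\varepsilon\to0$. This gives $|\nabla^3f(x)[h]^3|\le L\|h\|_x^3$. For such functions, [14, Theorem 5.1.7] states that, whenever $Lr<2$,
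$$(1-Lr/2)^2\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-Lr/2)^{-2}\nabla^2f(x).$$
Hence $\nabla^2f(y)\succeq(1-Lr)\nabla^2f(x)$, the case $Lr\ge1$ being trivial. Integrating twice gives $f(y)\ge T_f(y;x)-Lr^3/6$.

If $Lr\le1$, the gradient estimate follows by integration, since $(1-Lr/2)^{-2}\le1+3Lr$. If $Lr>1$, let $h=y-x$ and consider the nonnegative convex function $B(h)=f(x+h)-f(x)-\langle\nabla f(x),h\rangle$. For $\|e\|_x=1$,
$$r\langle\nabla B(h),e\rangle\le B(h+re)\le2r^2+\tfrac43Lr^3.$$
Therefore $\|\nabla B(h)-\nabla^2f(x)h\|_x^*\le3r+\frac43Lr^2\le5Lr^2$. This proves Lemma 1.

For Proposition 1, the two-sided Taylor bound gives
$$f(x^{k+1})\le\min_y\big\{f(y)+\tfrac L3\|y-x^k\|_{x^k}^3\big\}.$$
So the iterates stay in the level set. Taking $y=x^k+\eta(x^*-x^k)$ with $\eta\in[0,1]$, we get
$$f(x^{k+1})-f^*\le(1-\eta)(f(x^k)-f^*)+\tfrac13LD^3\eta^3.$$
The claim follows by induction with $\eta=3/(k+3)$, because $k(k+3)^2\le(k+2)^3$. ∎

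### A.2 Proof of Lemma 2

**(i)** For $t\ge0$ we have $H(t)-tH'(t)=\int_t^\infty\theta H''(\theta)\,d\theta\ge0$. Thus the convex perspective $(\sigma,v)\mapsto\sigma H(\|v\|/\sigma)$ is nondecreasing in $\sigma$. Since $\sigma$ is convex in $s$, the function $W$ is convex.

The same identity shows that $W$ is a constant multiple of $\|v\|$ when $\|v\|\ge6\sigma$. Replacing $\sigma$ by $\sqrt{s_0^2+s^2}$ therefore gives a positively homogeneous function of $(s_0,s,v)$ of degree one, smooth away from the origin. By rotation invariance in $v$, its derivatives on the unit sphere are bounded independently of the dimension. Restricting to $s_0=1$ shows that $W$ is conical. The functions $S$ and $K$ are conical because $S''$ and $K$ have compact support.

For $\|v\|\le5\sigma$,
$$W(s,v)=\Lambda\Big(H(0)\sigma+\frac{\|v\|^2}{2\sigma}\Big).\tag{7}$$
The second derivative of (7) along $(\dot s,\dot v)$ is
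$$\frac\Lambda\sigma\Big\|\dot v-\frac{s\dot s}{\sigma^2}v\Big\|^2+\Lambda\Big(H(0)-\frac{\|v\|^2}{2\sigma^2}\Big)\frac{\dot s^2}{\sigma^3}.$$
Since $H(0)\ge25/2$, this is $\gtrsim\Lambda(\dot s^2+\|\dot v\|^2)$ on the set $|s|,\|v\|\le4$. Choose $\Lambda$ so that $\nabla^2W\succeq(1+\max\|\nabla^2K\|)I$ there. Then $S$, $W$ and $W-K$ are convex and conical, and their Hessians are bounded below by a positive constant on the unit ball.

Let $\psi$ be one of these three functions. We have
$$\sum_nn\,\omega(n)\le\sum_n\big(n^{-1/3}+(n/N)^{1/3}\big)\lesssim1.$$
Consequently,
$$\|\nabla^j[\psi](e)\|\lesssim\sum_nn\,\omega(n)(n+\|e\|)^{1-j}\lesssim(1+\|e\|)^{1-j},$$
and similarly $|[\psi](e)|\lesssim N+\|e\|$. For the lower bound, keep only the smallest scale $n\ge\|e\|$. It satisfies $1+n\le2(1+\|e\|)$, so $\omega(n)\gtrsim\omega(\|e\|)$.

**(ii)** If $\|h\|\le(1+\|e\|)/2$, the third derivative on the segment is $\lesssim(1+\|e\|)^{-2}$, and both bounds follow. Otherwise, the first left-hand side is $\lesssim\|h\|+\|h\|^2/(1+\|e\|)$ and the second is $\lesssim1$. Both bounds follow again.

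**(iii)** We have $S(s-a)+W-K=W+(1-\chi)S(s-a)$. Suppose $s\le0$ and $|a|\le1$. Then either $s\ge-3$ and $\chi=1$, or $s-a<-2$ and $S(s-a)=0$. Apply this at $(s/n,a/n)$ for each scale $n$.

**(iv)** Apply (7) at each scale. ∎

### A.3 Proof of Lemma 3

**Cells.** Write $w=(z,x)$, and write (4) as
$$G(w)=\sum_\alpha\kappa_\alpha\psi_\alpha(e_\alpha(w)).$$
Here $\kappa_\alpha\in\{1,1/N\}$, each $\psi_\alpha$ is one of the functions in Lemma 2(i), and each $e_\alpha$ is affine. We call these summands *cells*.

For a direction $\xi=(\zeta,h)$, let $\xi_\alpha=e_\alpha(w+\xi)-e_\alpha(w)$. For the cell with argument $t_l$, we write $\xi_l$. The weights sum to $3N+1$, and the hidden directions and layers are mutually orthogonal. Using Cauchy–Schwarz for $p=1$, we obtain
$$\sum_\alpha\kappa_\alpha\|\xi_\alpha\|^p\lesssim N|\zeta|^p+\sqrt N\|h\|^p,\qquad p=1,2,3.\tag{8}$$
In particular, $\|\nabla^jG\|\lesssim N$ for $j=1,2,3$. Also $G\ge0$, by Lemma 2(iii).

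**Choice of constants.** Each $a_l$ enters only two cells. So there is a universal $C_1$, independent of $A$ and $C_0$, such that
$$|\partial_zG|\le C_1N,\qquad|\partial_{a_l}G|\le C_1.$$
Set $A=C_1+4$, and let $\bar x_l=b_lu_l$. At the two points $(b_1+2,0)$ and $(2,\bar x)$, all links vanish, and Lemma 2(i) gives $\|x\|^2/(2N)+G\lesssim N^2$. Choose $C_0>2(A+4+C_1)$ so large that this quantity is at most $\beta N$ at both points. Then
$$f_0(0)\lesssim N^2,\qquad f_0(\bar x)\le2\beta N.\tag{9}$$

**(i)** The derivative $\partial_zF=\beta-\beta\sum_lS'(t_l)+\partial_zG$ is positive for large $z$ and negative for large $-z$. So a minimizer exists, and at it
$$\sum_{l=0}^NS'(t_l)=1+\partial_zG/\beta\in[1/2,3/2].\tag{10}$$
By (2), all $t_l<0$, some $t_j>-2$, and $\partial_z^2F\ge\beta\sum_lS''(t_l)\ge\beta/4$. Hence $z(x)$ is unique, and it is smooth by the implicit function theorem. The function $f_0-\|x\|^2/(2N)$ is a partial minimum of a convex function, so it is convex. We also record that
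$$z(x)>\max_{0\le l\le N}(b_l-a_l)\ge0,\qquad f_0(x)\ge\beta z(x)+\frac{\|x\|^2}{2N}.\tag{11}$$

**(ii)** The function $f_0$ is even in each $v_{l,i}$ and has a unique minimizer. So all layers vanish at $x^*$. For $l\ge1$, stationarity gives
$$\beta S'(t_l)=a_l/N+\partial_{a_l}G.\tag{12}$$
By (9) and (11), $z(x^*)\le2N$, so $a_l>b_l-2N\ge(C_1+2)N$. The right-hand side of (12) is therefore positive, and $t_l>-2$.

It follows that $a_l\le b_1+2\le(A+4)N$. Summing (12) gives $\sum_{l\ge1}S'(t_l)\le(A+4+C_1)/C_0<1/2$. By (10), $S'(t_0)>0$, so $t_0>-2$ as well.

**(iii)** By (11), $f_0(x)\ge\beta(b_N-1)\ge3\beta N$. Compare with (9). ∎

### A.4 The Hessian of the partial minimum

Fix $x$, and let $w=(z(x),x)$. The *lift* of a vector $h$ is $\xi=(\zeta,h)$ with $\zeta=\langle\nabla z(x),h\rangle$. Differentiating $\partial_zF=0$ gives
$$\zeta=-\frac{\beta\sum_{l\ge1}S''(t_l)\langle u_l,h_l\rangle+\langle\partial_z\nabla_xG,h\rangle}{\partial_z^2F}.$$
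Since $\partial_z^2F\ge\beta\sum_lS''(t_l)\ge\beta/4$ and $\|\nabla^2G\|\lesssim N$, we get $|\zeta|\lesssim\|h\|$. Thus $z(\cdot)$ is Lipschitz with a universal constant. The Schur complement formula gives
$$\|h\|_x^2=\nabla^2F(w)[\xi]^2=\min_{\zeta'}\nabla^2F(w)[(\zeta',h)]^2,\qquad\|\xi\|\lesssim\|h\|\le\sqrt N\|h\|_x.\tag{13}$$

Call a cell *close* if $\|e_\alpha(w)\|\le N$, and *remote* otherwise. Link $l$ is close or remote together with the cell whose argument is $t_l$. Write $\omega_\alpha=\omega(\|e_\alpha(w)\|)$. All summands of $F$ are convex, so Lemma 2(i) gives
$$\sum_{\alpha\text{ close}}\kappa_\alpha\omega_\alpha\|\xi_\alpha\|^2\lesssim\|h\|_x^2.\tag{14}$$

We also need three crude bounds:
$$\|\nabla f_0(x)-x/N\|\lesssim N,\qquad\|\nabla^2f_0\|\lesssim N,\qquad\|\nabla^3f_0\|\lesssim N^2.\tag{15}$$
The first follows from (10) and $\|\nabla G\|\lesssim N$. The second follows by taking $\zeta'=0$ in (13). For the third, differentiate (13) along $h$. The term containing the derivative of $\zeta$ vanishes by minimality, so $\nabla^3f_0(x)[h]^3=\nabla^3F(w)[\xi]^3$. This is $\lesssim N^2\|h\|^3$ in absolute value.

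### A.5 Proof of Lemma 4

By (9) and (11), $0<z(x)\lesssim N$ and $\|x\|^2\lesssim N^3$. Let $w^*=(z(x^*),x^*)$, and mark values at $w^*$ by a star. By (13),
$$\|x-x^*\|_x^2\le\nabla^2F(w)[w-w^*]^2.$$

The quadratic term of $F$ contributes $\|x-x^*\|^2/N\lesssim N^2$. Link $l$ contributes $\beta S''(t_l)(t_l-t_l^*)^2\lesssim\beta$, because $|t_l^*|<2$ and $S''$ is supported in $[-2,2]$. So the links together contribute $\lesssim N^2$.

The cells are conical, so they contribute at most a constant times
$$\sum_\alpha\kappa_\alpha\frac{\|e_\alpha-e_\alpha^*\|^2}{1+\|e_\alpha\|}\le2\sum_\alpha\kappa_\alpha\|e_\alpha\|+2\sum_\alpha\kappa_\alpha\frac{\|e_\alpha^*\|^2}{1+\|e_\alpha\|}.$$
Since $\|e_\alpha(0)\|\lesssim N$, (8) bounds the first sum by a constant times $N^2+Nz+\sqrt N\|x\|\lesssim N^2$.

In the second sum, the cells with argument $t_l$ contribute $\lesssim N$. The other cells of block $l$ have total weight $2$. They satisfy $\|e_\alpha\|\ge|b_l-z|$ and, by Lemma 3(ii), $\|e_\alpha^*\|\lesssim N$. The offsets are spaced by $4$, so these cells contribute at most a constant times
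$$N^2\sum_{l=1}^N\frac1{1+|b_l-z|}\lesssim N^2\log N.\qquad∎$$

### A.6 Proof of Lemma 5

Let $\xi$ be the lift of $h$ at $x$. Put $w'=(z(x+h),x+h)$ and $\delta=w'-w$. By Appendix A.4, $\|\xi\|,\|\delta\|\lesssim\sqrt N\,r$. Fix a universal $c_1>0$ such that $r<c_1\sqrt N$ implies $|\xi_l|,|\delta_l|\le N/2$ for all $l$.

**Long steps.** Suppose $r\ge c_1\sqrt N$. The function $f_0-\|x\|^2/(2N)$ is convex, and its gradient is $\lesssim N$ by (15). Hence
$$f_0(x+h)-T_{f_0}(x+h;x)\lesssim N\|h\|\le N^{3/2}r\lesssim Nr^3.$$
Also $\nabla^2f_0(x+h)\preceq CN\,I\preceq CN^2\,\nabla^2f_0(x)$, and $N^2\lesssim N^{3/2}r$. This proves (6).

From now on, $r<c_1\sqrt N$. A remote link has $t_l<-N\le-4$. Its argument is then below $-2$ at $w$, $w+\xi$ and $w'$, so remote links contribute nothing in what follows.

**The cubic bound.** We have $f_0(x+h)\le F(w+\xi)$. By $\partial_zF(w)=0$ and (13), $T_{f_0}(x+h;x)=T_F(w+\xi;w)$. It suffices to add up the Taylor remainders of the summands of $F$.

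By Lemma 2(ii) and (3), a close link has remainder $\lesssim\beta(\omega_l\xi_l^2)^{3/2}$. A close cell has remainder at most a constant times
$$\kappa_\alpha(\omega_\alpha\|\xi_\alpha\|^2)^{3/2}\le\sqrt N(\kappa_\alpha\omega_\alpha\|\xi_\alpha\|^2)^{3/2}.$$
By (14), these remainders sum to $\lesssim Nr^3$.

By Lemma 2(ii) and (8), the remote cells contribute at most a constant times
$$N^{-2}\sum_\alpha\kappa_\alpha\|\xi_\alpha\|^3\lesssim\|\xi\|^3/N\lesssim\sqrt N\,r^3.$$
This proves the first inequality in (6).

**The Hessian bound.** Let $\|q\|_x=1$, and let $\eta$ be the lift of $q$ at $x$. By (13), $\|\eta\|\lesssim\sqrt N$ and
$$\|q\|_{x+h}^2-1\le\big(\nabla^2F(w')-\nabla^2F(w)\big)[\eta]^2.$$
We show that the right-hand side is $\lesssim N^{3/2}r$. By Lemma 2(ii), cell $\alpha$ contributes $\lesssim\kappa_\alpha\|\delta_\alpha\|\|\eta_\alpha\|^2/(1+\|e_\alpha\|)$.

*Close cells.* We have $\|\delta_\alpha\|\lesssim\sqrt N\|\delta\|\lesssim Nr$. By (3), $(1+\|e_\alpha\|)^{-1}\le\sqrt N\omega_\alpha$. By (14), the total is $\lesssim N^{3/2}r$.

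*Remote cells.* By Hölder's inequality and (8), the total is
$$\lesssim\frac1N\Big(\sum_\alpha\kappa_\alpha\|\delta_\alpha\|^3\Big)^{1/3}\Big(\sum_\alpha\kappa_\alpha\|\eta_\alpha\|^3\Big)^{2/3}\lesssim\|\delta\|\|\eta\|^2\lesssim N^{3/2}r.$$

*Close links.* Mark values at $w'$ by a prime. Link $l$ contributes $\beta(S''(t_l')-S''(t_l))\eta_l^2$. By (14), it suffices to prove
$$S''(t_l')-S''(t_l)\lesssim\sqrt N\,r\,\omega_l.\tag{16}$$
If $t_l\ge-8$, then $\omega_l\gtrsim1$, and (16) follows from $|\delta_l|\lesssim\sqrt N\,r$.

If $t_l<-8$, the left-hand side of (16) vanishes unless $t_l'>-2$, so assume this. By Lemma 3(i), some $j$ has $t_j>-2$, and $t_j'<0$. The difference $t_l-t_j$ does not depend on $z$. Therefore
$$\xi_l-\xi_j=(t_l'-t_j')-(t_l-t_j)>|t_l|-4\ge|t_l|/2.$$
Link $j$ is close and $\omega_j\ge\omega_l$, so (14) gives $|\xi_l|+|\xi_j|\lesssim r/\sqrt{\omega_l}$. Hence $|t_l|\sqrt{\omega_l}\lesssim r$. By (3),
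$$1\le\sqrt N(1+|t_l|)\omega_l^{3/2}\lesssim\sqrt N\,r\,\omega_l.$$
Since $S''$ is bounded, (16) follows. ∎

### A.7 Proof of Lemma 6

Let $x\in\Omega_\tau$. Since $u_l\in V_{l,\tau}$, we have $|a_l|<1$ for all $l\ge\tau$. By (11), the minimum in (5) may be restricted to $z>b_\tau-1$.

For such $z$ and every $l>\tau$, we have $s_l<-3$ and $t_l<-2$. So link $l$ vanishes. Moreover, $\|\sqrt Nv_{l,i}\|<1$ for $i>\tau$. By Lemma 2(iii) and (iv),
$$[S](t_l)+[W-K](s_l,a_l)+\frac1N\sum_{i>\tau}[W](s_l,\sqrt Nv_{l,i})=\Big(2-\frac\tau N\Big)p_0(s_l)+p_1(s_l)\|\Pi_{l,\tau}x_l\|^2.$$
The right-hand side is determined by $\mathcal I_\tau$. So are the remaining summands of $F$, which involve only the blocks $l\le\tau$, the layers $i\le\tau$, and $\|x\|$. ∎

### A.8 Proof of Theorems 1 and 2

**Masking distant points.** Fix two smooth radial functions whose second and third derivatives are bounded independently of the dimension.

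- The cutoff $\varphi$ equals $1$ for $\|x\|\le3$ and $0$ for $\|x\|\ge4$.
- The function $\Theta$ is convex, vanishes for $\|x\|\le1$, and satisfies $\nabla^2\Theta\succeq I$ for $\|x\|\ge2$.

For a large universal $C_2$, put $\Gamma=C_2N^2$, $\varrho=C_2N^4$ and
$$f(x)=\varphi(x/\varrho)f_0(x)+\Gamma\varrho^2\Theta(x/\varrho).$$
By (9) and (15), the first summand has second and third derivatives $\lesssim N^2$, with constants independent of $C_2$. The second summand has Hessian $\lesssim\Gamma$ and third derivative $\lesssim\Gamma/\varrho=N^{-2}$.

We check that $f$ satisfies (6) in its own local norms.

- If $\|x\|\ge2\varrho$, then $\nabla^2f(x)\succeq\Gamma I/2$. Since $\|\nabla^3f\|\lesssim N^2$ everywhere, (6) follows.
- If $\|x\|<2\varrho$, then $\nabla^2f(x)\succeq\nabla^2f_0(x)\succeq I/N$. For $\|h\|\le\varrho$, the cutoff equals $1$ on the segment, and Lemma 5 applies to $f_0$. The second summand adds $\lesssim N^{3/2}\Gamma/\varrho\le1$ to the coefficients of $r^3$ and $r$ in (6).
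- If $\|x\|<2\varrho$ and $\|h\|>\varrho$, then $\|\nabla^2f\|\lesssim\Gamma\le N^{-2}\|h\|$ everywhere. Since $\|h\|\le\sqrt N\,r$, (6) follows again.

So $f$ is strongly convex and satisfies Assumption 1 with $L\asymp N$. Together with Lemma 1, (6) gives Definition 1 with $L_{\rm semi}\asymp N^{3/2}$.

By Lemma 4, the level set of $f_0$ lies in the open ball of radius $\varrho$, where $f=f_0$. By convexity, $f$ has the same level set and minimizer as $f_0$, and $f(x)>f(0)$ for $\|x\|\ge\varrho$. Thus Assumption 2 holds with $D\asymp N\sqrt{\log N}$. By Lemma 3(iii), applied at $x$ or at $0$,
$$f(x)-f^*\ge\beta N\quad\text{whenever }|a_N|\le1\text{ or }\|x\|\ge\varrho.\tag{17}$$
Finally, $f$ does not depend on the flags for $\|x\|>4\varrho$.

**Randomized algorithms.** Treat the span of the output as call number $k+1\le N$. Say that call $\tau$ is *blind* if all points of its subspace with norm at most $4\varrho$ lie in $\Omega_\tau$. By Lemma 6, the answer to a blind call $\tau$ is determined by $\mathcal I_\tau$. If call $k+1$ is blind, then (17) applies to $x^k$.

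Let $M=\lceil32QN^2\varrho^2\rceil$ and $\dim V_{l,i}=M^{N-i}$. Draw the flags, together with the vectors $u_l$, by applying independent Haar rotations to a fixed configuration. Fix the random seed of the algorithm.

On the event that the first $\tau-1$ calls are blind, call $\tau$ is determined by $\mathcal I_{\tau-1}$. This event is itself determined by $\mathcal I_{\tau-1}$. Let $q^1,\dots,q^{Q'}$, with $Q'\le Q$, be an orthonormal basis of the subspace named in call $\tau$, and set
$$Z=\sum_{j=1}^{Q'}\sum_{l\ge\tau}\|\Pi_{l,\tau}q_l^j\|^2.$$
Given $\mathcal I_{\tau-1}$, each $V_{l,\tau}$ with $l\ge\tau$ is uniformly distributed inside $V_{l,\tau-1}$, and has $1/M$ of its dimension. Hence $\mathbb E[Z\mid\mathcal I_{\tau-1}]\le Q/M$.

The call is blind if $Z<1/(16\varrho^2N)$. By Markov's inequality, this fails with conditional probability at most $1/(2N)$. So all calls are blind with probability at least $1/2$ over the flags and the seed. Some fixed choice of flags therefore achieves probability at least $1/2$ over the seed alone. The dimension is $NM^N=(2kQ)^{\mathcal O(k)}$.

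**Deterministic algorithms.** Take $\dim V_{l,i}=1+Q(N-i)$. After call $\tau$ is made, choose $V_{l,\tau}\subset V_{l,\tau-1}$, for each $l\ge\tau$, orthogonal to the $l$-th blocks of all its points. This imposes at most $Q$ linear conditions, so it is possible. Then complete the flag of block $\tau$ arbitrarily. After the last call, complete the remaining flags. All calls are blind, and the dimension is $N(QN+1)$.

**The final bounds.** We have shown that $f(x^k)-f^*\gtrsim N^2$ with the stated probability, where
$$LD^3\asymp N^4\log^{3/2}N,\qquad L_{\rm semi}\asymp\sqrt N\,L,\qquad N=k+3.$$
This gives both theorems for one value of $L$. Multiplying $f$ by $\lambda>0$ multiplies $L$ and $L_{\rm semi}$ by $\lambda^{-1/2}$, $D$ by $\lambda^{1/2}$, and the error by $\lambda$. Both inequalities are preserved, so any $L>0$ can be prescribed. ∎
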